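\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\xor}{\oplus}
\newcommand{\ra}{\rightarrow}
\newcommand{\I}{\mathsf{I}}
\newcommand{\svdash}{\vdash_{\oplus}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\rep}[1]{\ulcorner #1\urcorner}
\newcommand{\sy}[1]{\mathsf{#1}}
\newcommand{\nil}{\mathsf{nil}}
\newcommand{\cons}{\mathbin{::}}
\newcommand{\Add}{\mathsf{Add}}
\newcommand{\bO}{\mathbf{0}}
\newcommand{\bI}{\mathbf{1}}
\newcommand{\parag}[1]{\paragraph{#1.}}

\title{Eliminating XOR in Polynomial Time\\ from a Class of Non-Linear Horn Theories}
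\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Secrecy of a cryptographic protocol for an unbounded number of sessions is
commonly analyzed as a derivation problem for a Horn theory. K\"usters and
Truderung reduced this problem modulo exclusive OR (XOR) to the syntactic
derivation problem. Their reduction has exponential size and requires
$\xor$-linearity: apart from the intruder's XOR rule, no sum may have two
non-ground summands.

We give a reduction that runs in polynomial time, has output of quadratic size,
and is sound and complete for a strictly larger class, the \emph{tame}
theories. It turns each clause into one clause and adds only non-recursive
auxiliary predicates. Subject to a binding condition on variables, which for
$\xor$-linear clauses is the usual range restriction, a theory is tame if the
sums sent or received in clear have at most two non-ground summands and all
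other sums have at most one. The main step is a polynomial bound on the number
of summands that derivations from a tame theory need. We also show that if any
of these limits on non-ground summands is raised, no computable bound exists.
\end{abstract}

\section{Introduction}

A standard way to analyze a cryptographic protocol is to describe the protocol
and the Dolev--Yao intruder by Horn clauses, and to ask whether the clauses
imply that the intruder learns a secret. The number of sessions need not be
bounded. Although the question is undecidable, tools such as ProVerif
\cite{Bla01} often answer it by resolution with syntactic unification.

The exclusive OR does not fit syntactic unification. K\"usters and Truderung
\cite[Theorem~1]{KT08} showed that it can nevertheless be compiled away if the
theory $T$ is \emph{$\xor$-linear}, that is, if every sum outside the
intruder's XOR rule has at most one non-ground summand. They construct a theory
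$T^+$ whose syntactic derivations simulate the derivations from $T$ modulo XOR.
This result has two limitations. First, $T^+$ has at least $4^k$ clauses if the
protocol adds $k$ different constants to variables. Second, $\xor$-linearity
excludes the most basic use of XOR, namely masking a non-ground message with a
pad that depends on the session.

Our aim is to remove the exponential blow-up and to find out how far
$\xor$-linearity can be relaxed.

\parag{Contribution of this paper}
Call a sum \emph{outer} if it is a whole message sent to or received from the
intruder, and \emph{inner} otherwise. A theory has \emph{profile}
$(\alpha,\beta,\gamma)$ if, outside the XOR rule, the number of non-ground
summands is at most $\alpha$ in inner sums, at most $\beta$ in outer sums of
premises, and at most $\gamma$ in outer sums of conclusions. The $\xor$-linear
theories are those of profile $(1,1,1)$. Throughout, the variables of a clause
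must be \emph{bound} by its premises (Section~\ref{sec:prelim}). For
$\xor$-linear clauses this is exactly the assumption made in \cite{KT08}.

We introduce the class of \emph{tame} theories, which can be recognized in
polynomial time. It contains all theories of profile $(1,2,2)$. It also
contains theories with non-linear inner sums, such as the model of the IBM CCA
API that has to be transformed in \cite{KT08} before the reduction applies. We
prove that derivations from a tame theory need only polynomially many summands
per sum, however many sessions they involve (Proposition~\ref{prop:narrow}).

From this we obtain our main result (Theorem~\ref{thm:main} and
Corollary~\ref{cor:main}): derivability modulo XOR from a tame theory reduces
in polynomial time to syntactic derivability from a theory of quadratic size.
The size bound is an exponential improvement over \cite{KT08} already for
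$\xor$-linear theories.

The form of the reduction matters. If one may add recursive predicates, then
XOR can be removed from any theory by axiomatizing equality, but this merely
hands the algebra to the prover. As in \cite{KT08}, our reduction adds no
recursion. Each clause becomes a single clause. Adding a constant to a term
becomes a permutation of arguments, and every other addition becomes a query to
non-recursive predicates.

Finally, we show that $(1,2,2)$ is the largest profile for which the number of
summands has any computable bound (Theorem~\ref{thm:limit}). We also show that
a one-step simulation of the XOR rule without extra premises needs
exponentially many clauses, under any encoding of messages
(Proposition~\ref{prop:table}).

Our results concern derivability, and hence secrecy. We do not treat
correspondence assertions. We have not implemented the reduction, and we make
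no claim about the termination or running time of resolution on its output.

\parag{Related work}
The closest work is \cite{KT08}. We borrow from it the plan of first
restricting derivations and then encoding them. We also borrow the idea of
replacing a long sum according to the moment at which the intruder first learns
something about it. The restriction used there, domination by a fixed finite
set of ground terms, fails for profile $(1,2,2)$ (see
Section~\ref{sec:narrow}). We use instead that the intruder's knowledge is
spanned by vectors with at most two summands outside a fixed set.

Chen, van Deursen, and Pang \cite{CDP09} optimize the reduction of \cite{KT08}
and extend its treatment of authentication by means of bounded verification. A
related reduction for Diffie--Hellman exponentiation with ground exponents is
given in \cite{KT09}. We know of no earlier exact reduction without added
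recursion that has polynomial size or that covers profile $(1,2,2)$.

Cortier, Keighren, and Steel \cite{CKS07} consider key management APIs built
from symmetric encryption and sums of variables and constants. They show that
it suffices to instantiate the variables by sums of constants. Our treatment of
what we call flat positions adapts their idea to theories with other function
symbols. Decidable classes of clauses modulo XOR are identified in
\cite{CC03,VSS05}. These classes restrict XOR-free clauses too, whereas every
range-restricted XOR-free theory, with the XOR rule added, is tame. The
decision procedures of \cite{CKRT03,CS03} allow arbitrary sums but bound the
number of sessions.

Another line of work builds XOR into the prover. This has been done for Tamarin
\cite{DHRS18}, and Delaune \cite{Del26} reports on recent work on XOR in
ProVerif. Our results are statements about Horn theories and do not depend on a
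prover.

Our encoding combines two standard devices: the dual-rail representation of
bits from circuit design, and the merging of sorted lists. One of our lower
bounds uses Tseitin's parity constraints \cite{Tse68} and the width argument of
Ben-Sasson and Wigderson \cite{BW01}.

\parag{Structure of this paper}
Section~\ref{sec:prelim} fixes the model and a running example.
Section~\ref{sec:narrow} defines tame theories and bounds the number of
summands. Section~\ref{sec:reduction} contains the reduction and the main
theorem, and Section~\ref{sec:lower} the lower bounds. Three short proofs are
in the appendix.

\section{Preliminaries}\label{sec:prelim}

We use the model of \cite{KT08}, phrased in terms of linear algebra and with
predicates of any arity.

\subsection*{Horn theories}

Let $\Sigma$ be a finite signature containing $\xor$ and $0$. All its other
symbols are called \emph{free}. A \emph{value} is a ground term taken modulo
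associativity and commutativity of $\xor$ and the equations $x\xor x=0$ and
$x\xor 0=x$. The values form a vector space $V$ over $\mathbb F_2$. A value
$f(t_1,\dots,t_n)$ with $f$ free and $n\ge0$ is \emph{standard}. By uniqueness
of normal forms, the standard values form a basis of $V$, and a standard value
determines $f$ and the values $t_1,\dots,t_n$.

We write $\supp(t)$ for the set of standard values whose sum is $t$. The
\emph{factors} of $t$ are the elements of $\supp(t)$ and, recursively, the
factors of their arguments.

We write every term of a clause as a \emph{sum}
\[
  s=g\xor u_1\xor\dots\xor u_q\qquad(q\ge0).
\]
The \emph{ground part} $g$ is a ground term, possibly $0$, which we identify
with its value. Each \emph{open summand} $u_j$ is a variable or a non-ground
term $f(s_1,\dots,s_n)$, where $f$ is free and the $s_i$ are again sums. The
\emph{sums of a clause} are the arguments of its atoms and, recursively, the
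arguments of their open summands.

There is a distinguished unary predicate $\I$. The argument of an $\I$-atom is
an \emph{outer} sum. Every other sum is \emph{inner}. An inner sum is the $j$th
argument of a free symbol $f$ or of a predicate $P\ne\I$, and we say that it is
at \emph{position} $(f,j)$ or $(P,j)$, respectively.

A variable $x$ of a clause is \emph{read at position $p$} if some premise
contains an inner sum $g\xor x$ at position $p$, and every sum enclosing this
occurrence has exactly one open summand. A clause is \emph{bound} if its
variables can be listed so that every variable $x$ satisfies one of the
following conditions.
\begin{itemize}
\item[(B1)] $x$ is read at some position.
\item[(B2)] Some premise is $\I(x\xor r)$, where all variables of $r$ are
  listed before $x$. Here $r=0$ is allowed.
\end{itemize}
If no sum of a clause has two open summands, then the clause is bound iff it is
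range-restricted, that is, iff each of its variables occurs in a premise.

A \emph{Horn theory} is a finite set $T$ of bound clauses that contains the
\emph{$\xor$-rule} $\I(x),\I(y)\ra\I(x\xor y)$. Its other clauses are called
\emph{ordinary}. We write $|T|$ for the number of symbols in $T$. The theory
has \emph{profile} $(\alpha,\beta,\gamma)$ if, in its ordinary clauses, inner
sums have at most $\alpha$ open summands, outer sums of premises at most
$\beta$, and outer sums of conclusions at most $\gamma$.

A \emph{step} is a pair $(R,\theta)$ of a clause $R\in T$ and an assignment
$\theta$ of values to its variables. A \emph{derivation modulo XOR} is a finite
sequence of steps in which every instantiated premise is the instantiated
conclusion of an earlier step. It is a derivation \emph{of} a ground atom $b$
if $b$ is one of its conclusions, and we then write $T\svdash b$.
\emph{Syntactic} derivations, written $\vdash$, are defined in the same way
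with ground terms in place of values. We use them for arbitrary finite sets of
Horn clauses, including clauses with a variable that occurs only in the
conclusion.

The \emph{width} of a sum $g\xor u_1\xor\dots\xor u_q$ under $\theta$ is
\[
  |\supp(g)|+|\supp(u_1\theta)|+\dots+|\supp(u_q\theta)| ,
\]
the number of standard values that are added. The width of a derivation is the
largest width of a sum in any of its steps.

\subsection*{Modeling Protocols by Horn theories}

The atom $\I(t)$ says that the intruder may know $t$. Facts give his initial
knowledge. His abilities are given by the $\xor$-rule and by XOR-free clauses
for pairing, projection, hashing, encryption, and decryption, such as
$\I(\sy{senc}(x,y)),\I(y)\ra\I(x)$. A protocol step is a clause whose premises
are the messages received so far and whose conclusion is the message sent
\cite{Bla01}. Nonces may depend on a session identifier $i$, which is bound by
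a premise $\I(i)$.

Given the pairing and projection rules, a premise $\I(\langle s,t\rangle)$ of a
protocol clause can be replaced by $\I(s),\I(t)$. A protocol clause with such a
conclusion can likewise be split in two. So the components of a tuple sent in
clear can be treated as outer sums.

\subsection*{Running example}

In the TMN protocol \cite{TMN89}, $A$ and $B$ each send a fresh key to a
server, encrypted under its public key $\sy{pk}$. The server returns the XOR of
the two keys to $A$, who recovers the key of $B$. We omit the names, which
travel in clear, and let $A$ use the key to encrypt a constant $\sy{sec}$:
\begin{align}
 \I(i)&\ra\I(\sy{penc}(\sy{k}_A(i),\sy{pk})), \notag\\
 \I(i)&\ra\I(\sy{penc}(\sy{k}_B(i),\sy{pk})), \notag\\
 \I(\sy{penc}(x,\sy{pk})),\ \I(\sy{penc}(y,\sy{pk}))&\ra\I(x\xor y),
   \label{eq:server}\\
 \I(i),\ \I(y\xor\sy{k}_A(i))&\ra\I(\sy{senc}(\sy{sec},y)). \label{eq:init}
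\end{align}
All these clauses are bound. In \eqref{eq:init}, for instance, (B2) applies
first to $i$ and then to $y$. Together with the intruder's clauses they form a
theory of profile $(1,2,2)$. Neither \eqref{eq:server} nor \eqref{eq:init} is
$\xor$-linear.

\section{Narrow Derivations}\label{sec:narrow}

In this section we define tame theories and prove that they have derivations of
small width. The reduction rests on this fact.

For $\xor$-linear theories, \cite[Proposition~1]{KT08} shows that one summand
outside a fixed finite set is enough. This fails for profile $(1,2,2)$.
Consider the fact $\I(0)$ with the clauses
\[
 \I(x)\ra\I(h(x)),\qquad \I(x)\ra\I(f(x)\xor f'(x)),\qquad
 \I(x),\I(f(x)\xor f'(x))\ra P(x).
\]
For each of the infinitely many values $t=h^n(0)$, the atom $P(t)$ is
derivable, but only by way of $f(t)\xor f'(t)$.

We therefore keep track of how many summands of a value remain after the
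intruder has cancelled as many as he can. A \emph{weighting} $\omega$ assigns
to every position a weight in $\{0,1,2,\infty\}$, meant as a bound on this
number. Positions of weight $0$ are called \emph{flat}.

Given weights for the variables of a clause, the weight $\omega(s)$ of a sum is
the total weight of its open summands. Here an open summand that is not a
variable counts $1$, and totals above $2$ are rounded to $\infty$. The weights
of the variables are computed from those of the positions, separately for each
clause. Start with $\omega(x)=\infty$ for all $x$, and apply the following
rules as long as they lower some weight.
\begin{itemize}
\item[(W1)] If $x$ is read at position $p$, lower $\omega(x)$ to $\omega(p)$.
\item[(W2)] If $\I(x\xor r)$ is a premise, lower $\omega(x)$ to $\omega(r)$.
\end{itemize}
The result is the greatest assignment that satisfies the corresponding
inequalities $\omega(x)\le\omega(p)$ and $\omega(x)\le\omega(r)$. So it does
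not depend on the order of the steps, and it is monotone in the weights of the
positions.

\begin{definition}\label{def:tame}
A Horn theory is \emph{tame} if there is a weighting $\omega$ under which every
ordinary clause satisfies the following conditions.
\begin{itemize}
\item[(T1)] Every inner sum $s$ at a position $p$ has $\omega(s)\le\omega(p)$.
\item[(T2)] No variable is an open summand both at a flat and at a non-flat
  position.
\item[(T3)] Every inner sum at a non-flat position has the form $g\xor x$, or
  none of its open summands is a variable.
\item[(T4)] Every variable that is an open summand of an outer sum has weight
  at most $2$. If the conclusion is $\I(s)$, then $\omega(s)\le2$.
\end{itemize}
\end{definition}

The following lemma is proved in the appendix.

\begin{lemma}\label{lem:class}
Every Horn theory of profile $(1,2,2)$ is tame under the weighting that gives
all positions weight~$1$. One can decide in polynomial time whether a Horn
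theory is tame, and if so compute a suitable weighting.
\end{lemma}

In particular, all $\xor$-linear theories and the running example are tame.
Flat positions allow inner sums of any number of variables. For example, the
model of the CCA API in \cite{KT08} contains non-linear clauses of the form
\[
 \I(y),\ \I(\sy{senc}(x,g)),\ \I(g')\ra\I(\sy{senc}(x\xor y,g''))
\]
with ground $g,g',g''$. That model is tame: give weight $0$ to the two
positions of $\sy{senc}$ and weight $1$ to all others. Positions of weight
$\infty$ allow terms such as $h(f_1(x)\xor f_2(x)\xor f_3(x))$. On the other
hand, no tame theory contains a term $h(x\xor f(y))$ with variables $x$ and
$y$.

For a Horn theory $T$ we use the following notation.
\begin{itemize}
\item $m$ is the largest number of open summands of a sum in $T$. The
  $\xor$-rule gives $m\ge2$.
\item $C$ is the set of all factors of ground parts of sums in $T$, and $G$ is
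  the span of $C$. Then $|C|\le|T|$, and the arguments of every element of $C$
  lie in $G$.
\item $\nm t=|\supp(t)\setminus C|$ for a value $t$.
\end{itemize}
Given a weighting and a number $w$, a ground atom $b$ is \emph{$w$-narrow} if
the following holds for every argument $t$ of $b$ and every argument $t$ of a
factor of an argument of $b$: we have $\nm t\le w$, and $t\in G$ if $t$ is at a
flat position. This is no real restriction on $b$. Adding the clause $b\ra b$
to $T$ affects neither tameness nor derivability, and it makes $b$ $w$-narrow
for every $w$.

\begin{proposition}\label{prop:narrow}
Let $T$ be tame under $\omega$, let $w\ge m$, and let $b$ be $w$-narrow. If
$T\svdash b$, then $b$ has a derivation modulo XOR of width at most
$2m(|C|+w)$.
\end{proposition}

The proof has three parts. We first show that the intruder's knowledge is at
all times spanned by values $e$ with $\nm e\le2$. We then replace the values of
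the variables by short ones, keeping the ordinary clauses and their order.
Finally we redo the applications of the $\xor$-rule with short intermediate
results.

We need some terminology. For a subspace $K$ of $V$ let
\[
 \nm t_K=\min\{\nm{t\xor u}\mid u\in K\}.
\]
This quantity is subadditive in $t$. It is unchanged if an element of $K+G$ is
added to $t$, and it does not increase when $K$ grows. We call $K$ \emph{thin}
if it is spanned by values $e$ with $\nm e\le2$.

\begin{definition}
Let $(R_1,\theta_1),\dots,(R_N,\theta_N)$ be steps with ordinary clauses. Let
$K_i$ be the span of the values $t$ such that $\I(t)$ is among the first $i$
conclusions. An atom is \emph{available at time $i$} if it is one of these
conclusions, or if it is $\I(t)$ with $t\in K_i$ and at least one of these
conclusions is an $\I$-atom. The sequence is a \emph{run} if, for every $i$,
all premises of $R_i\theta_i$ are available at time $i-1$.
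\end{definition}

Deleting the applications of the $\xor$-rule from a derivation of $b$ leaves a
run at whose end $b$ is available.

\parag{Proof of Proposition \ref{prop:narrow}}
The first lemma explains the role of the number $2$. Its proof is in the
appendix.

\begin{lemma}\label{lem:thin}
\textup{(a)} Let $E$ be a set of values $e$ with $\nm e\le2$, such that
$e\xor e'\in E$ whenever $e,e'\in E$ and $\nm{e\xor e'}\le2$. Then every
element of the span of $E$ is a sum of members of $E$ whose supports are
pairwise disjoint outside $C$.

\textup{(b)} If $K$ is thin, then for every value $t$ there is a value $t'$
with $t\xor t'\in K$, $\nm{t'}=\nm t_K$, and
$\supp(t')\subseteq\supp(t)\cup C$.
\end{lemma}

The next lemma shows that the weights have their intended meaning.

\begin{lemma}\label{lem:light}
In every run of $T$, all spaces $K_i$ are thin. Moreover,
$\nm{s\theta_i}_{K_{i-1}}\le\omega(s)$ whenever $s$ is a variable or a sum of
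$R_i$.
\end{lemma}

\begin{proof}
Call a value \emph{$K$-light} if each of its factors $f(t_1,\dots,t_n)$
satisfies $\nm{t_j}_K\le\omega(f,j)$ for all $j$. The $K$-light values form a
subspace, because every factor of $t\xor t'$ is a factor of $t$ or of $t'$.
This subspace contains $G$, and it grows with $K$. Call an atom
$P(t_1,\dots,t_n)$ $K$-light if all $t_j$ are $K$-light and, in case $P\ne\I$,
$\nm{t_j}_K\le\omega(P,j)$ for all $j$.

We prove the lemma by induction on $i$, together with the claim that all atoms
available at time $i$ are $K_i$-light. For $i=0$ there is nothing to show. Let
$i\ge1$, $K=K_{i-1}$, and $\theta=\theta_i$, and let ``light'' mean $K$-light.
The premises of $R_i\theta$ are light by the induction hypothesis.

\emph{Step 1: If $x$ is read at $p$, then $x\theta$ is light and
$\nm{x\theta}_K\le\omega(p)$.}
Follow the sums that lead from an argument of the premise down to $g\xor x$. We
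claim that each such sum $s$ has a light value, and that
$\nm{s\theta}_K\le\omega(p')$ if $s$ is at a position $p'$. This holds for the
first sum because the premise is light. Suppose it holds for an enclosing sum,
which has the form $s=g'\xor f(s_1,\dots,s_n)$. Then the standard value
$f(s_1\theta,\dots,s_n\theta)=s\theta\xor g'$ is light and is a factor of
itself, so the claim holds for every $s_j$. Thus it holds for $g\xor x$, and
Step~1 follows since $g\in G$.

\emph{Step 2: The weights are correct.}
Consider the computation of the weights of the variables. Whenever
$\nm{x\theta}_K\le\omega(x)$ holds for all $x$, subadditivity gives
$\nm{r\theta}_K\le\omega(r)$ for every sum $r$ with ground part in $G$. The
inequalities hold for the initial weights $\infty$. Rule (W1) preserves them by
Step~1. Rule (W2) preserves them because $x\theta\xor r\theta\in K$ implies
$\nm{x\theta}_K=\nm{r\theta}_K$. This proves the second assertion of the lemma.

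\emph{Step 3: The conclusion is light.}
By Step~2 and (T1), $\nm{s\theta}_K\le\omega(p)$ for every inner sum $s$ of
$R_i$ at a position $p$. By structural induction, a sum or open summand of
$R_i$ therefore has a light value as soon as all its variables do. Now go
through the variables in an order witnessing that $R_i$ is bound. In case (B1),
$x\theta$ is light by Step~1. In case (B2),
$x\theta=(x\xor r)\theta\xor r\theta$ is a sum of two light values. So all
variables have light values, and the conclusion is light.

Since the light values form a subspace, all atoms available at time $i$ are
light, and hence $K_i$-light. Finally, if the conclusion of $R_i$ is $\I(s)$,
then $\nm{s\theta}_K\le2$ by Step~2 and (T4). Hence $K_i$ is spanned by $K$ and
one value $e$ with $\nm e\le2$. Otherwise $K_i=K$. In both cases $K_i$ is thin.
\end{proof}

From now on we fix a run $(R_i,\theta_i)_{1\le i\le N}$ at whose end $b$ is
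available. We need two ways of shortening a value. The first is linear and will
be used at flat positions. The second leaves short values alone.

\begin{lemma}\label{lem:maps}
There are maps $\pi\colon V\to G$ and $\rho\colon V\to V$ such that the
following holds for all $t\in V$, $g\in G$, and $0\le i\le N$.
\begin{itemize}
\item[\textup{(a)}] $\pi$ is linear and $\pi(g)=g$. If $\nm t_{K_i}=0$, then
  $t\xor\pi(t)\in K_i$.
\item[\textup{(b)}] $\rho(t\xor g)=\rho(t)\xor g$, $\nm{\rho(t)}\le w$, and
  $\supp(\rho(t))\subseteq\supp(t)\cup C$. If $\nm t\le w$, then $\rho(t)=t$.
  If $\nm t_{K_i}\le2$, then $t\xor\rho(t)\in K_i$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Start with the identity on $G$. We extend it linearly to $G+K_i$ for
$i=1,\dots,N$, maintaining $\pi(K_i)\subseteq K_i$. Let $K_i$ be spanned by
$K_{i-1}$ and $t$. If $t\notin G+K_{i-1}$, put $\pi(t)=0$. Otherwise
$t=g\xor u$ with $g\in G$ and $u\in K_{i-1}$, and
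$\pi(t)=g\xor\pi(u)=t\xor u\xor\pi(u)$ lies in $K_i$. At the end, extend $\pi$
to a linear map $V\to G$ in any way. If $\nm t_{K_i}=0$, then $t=g\xor u$ with
$g\in G$ and $u\in K_i$, so $t\xor\pi(t)=u\xor\pi(u)\in K_i$.

(b) First let $\supp(t)\cap C=\emptyset$. If $\nm t\le w$, put $\rho(t)=t$.
Otherwise take the least $i$ with $\nm t_{K_i}\le2$, and let $\rho(t)$ be a
value $t'$ given by Lemma~\ref{lem:thin}(b) for the thin space $K_i$. If there
is no such $i$, put $\rho(t)=0$. Extend $\rho$ to $V$ by
$\rho(t\xor g)=\rho(t)\xor g$. The stated properties hold because $w\ge2$, the
spaces $K_i$ increase, and adding $g$ changes neither $\nm\cdot$ nor
$\nm\cdot_{K_i}$.
\end{proof}

We now apply these maps at all depths. Define a linear map
$\lambda\colon V\to V$ and, for every position $p$, a map
$\Delta_p\colon V\to V$ as follows. Let $\Delta_p=\pi$ if $p$ is flat, and
$\Delta_p=\lambda\circ\rho$ otherwise. Let $\lambda$ fix the elements of $C$,
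and for all other standard values let
\begin{equation}\label{eq:lambda}
 \lambda(f(t_1,\dots,t_n))=f(\Delta_{(f,1)}(t_1),\dots,\Delta_{(f,n)}(t_n)).
\end{equation}
The recursion is well-founded because
$\supp(\rho(t_j))\subseteq\supp(t_j)\cup C$. Every $\Delta_p$ is the identity
on $G$, so \eqref{eq:lambda} holds for the elements of $C$ too. Since $\lambda$
maps standard values to standard values and fixes $C$, we have
$\nm{\lambda(t)}\le\nm t$.

Call a variable of $R_i$ \emph{flat} if it is an open summand at a flat
position in $R_i$. By (T1), flat variables have weight $0$. Define new
assignments by
\[
 x\theta_i'=\begin{cases}\pi(x\theta_i)&\text{if $x$ is flat,}\\
 \lambda(\rho(x\theta_i))&\text{otherwise.}\end{cases}
\]
In both cases $\nm{x\theta_i'}\le w$. Hence
\begin{equation}\label{eq:short}
 \nm{s\theta_i'}\le mw\qquad\text{for every sum $s$ of $R_i$.}
\end{equation}

The next lemma says that the replacement commutes with inner sums exactly, and
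with outer sums up to the image of the intruder's knowledge.

\begin{lemma}\label{lem:commute}
The following holds for the clause $R_i$.
\begin{itemize}
\item[\textup{(a)}] $u\theta_i'=\lambda(u\theta_i)$ for every open summand $u$
  that is not a variable.
\item[\textup{(b)}] $s\theta_i'=\Delta_p(s\theta_i)$ for every inner sum $s$ at
  a position $p$.
\item[\textup{(c)}] $s\theta_i'\xor\lambda(s\theta_i)\in\lambda(K_{i-1})$ for
  every outer sum $s$.
\end{itemize}
\end{lemma}

\begin{proof}
We prove (a) and (b) by simultaneous structural induction. Part (a) follows
from \eqref{eq:lambda} and from (b) for the arguments of $u$. For (b), by (T3)
there are three cases.
\begin{itemize}
\item $p$ is flat. By (T1), all open summands of $s$ are variables, and they
  are flat by definition. The claim follows because $\pi$ is linear and fixes
  $G$.
\item $p$ is not flat and $s=g\xor x$. By (T2), $x$ is not flat. Hence
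  $\Delta_p(s\theta_i)=\lambda(g\xor\rho(x\theta_i))=g\xor x\theta_i'$.
\item $p$ is not flat and no open summand of $s$ is a variable. Then
  $\nm{s\theta_i}\le m\le w$, so $\Delta_p(s\theta_i)=\lambda(s\theta_i)$. By
  linearity and (a), this is $s\theta_i'$.
\end{itemize}
For (c), by linearity and (a) it suffices to show that
$x\theta_i'\xor\lambda(x\theta_i)\in\lambda(K_{i-1})$ for every variable $x$
that is an open summand of $s$. Let $t=x\theta_i$. If $x$ is flat, then
$\nm t_{K_{i-1}}=0$ by Lemma~\ref{lem:light}, so $t\xor\pi(t)\in K_{i-1}$.
Otherwise $\nm t_{K_{i-1}}\le2$ by (T4) and Lemma~\ref{lem:light}, so
$t\xor\rho(t)\in K_{i-1}$. In both cases the claim follows by applying
$\lambda$, which fixes $\pi(t)\in G$.
\end{proof}

\begin{lemma}\label{lem:run}
The sequence $(R_i,\theta_i')_{1\le i\le N}$ is a run, and $b$ is available at
its end.
\end{lemma}

\begin{proof}
Let $K_i'$ be the spaces of the new sequence. We have $K_i'=\lambda(K_i)$ by
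induction on $i$. Indeed, if $R_i$ has conclusion $\I(s)$, then by
Lemma~\ref{lem:commute}(c) the new generators $s\theta_i'$ and
$\lambda(s\theta_i)$ agree modulo $\lambda(K_{i-1})=K_{i-1}'$.

Let $\I(s)$ be a premise of $R_i$. Then $s\theta_i\in K_{i-1}$, so
$s\theta_i'\in K_{i-1}'$ by Lemma~\ref{lem:commute}(c). There is an earlier
$\I$-conclusion, since the clauses have not changed. Next, for $P\ne\I$ let
$\Delta$ map the atom $P(t_1,\dots,t_n)$ to
$P(\Delta_{(P,1)}(t_1),\dots,\Delta_{(P,n)}(t_n))$. By
Lemma~\ref{lem:commute}(b), each new premise or conclusion with predicate $P$
is the image under $\Delta$ of the old one. So each such premise is still an
earlier conclusion, and the new sequence is a run.

Since $b$ is $w$-narrow, induction on the factors of its arguments, using
\eqref{eq:lambda}, shows that $\lambda$ fixes all these factors. If $b=\I(t)$,
it follows that $t=\lambda(t)\in K_N'$. Otherwise it follows that
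$\Delta(b)=b$. In both cases $b$ is available at time $N$.
\end{proof}

It remains to put the applications of the $\xor$-rule back. Let $D_i$ be the
smallest set of values with the following two properties. It contains $t$
whenever $\I(t)$ is among the first $i$ conclusions of the new run. It contains
$t\xor t'$ whenever $t,t'\in D_i$ and $\nm t,\nm{t'}\le mw$. Clearly
$D_{i-1}\subseteq D_i\subseteq K_i'$.

\begin{lemma}\label{lem:fill}
If $D_i\ne\emptyset$, then $D_i$ contains every $t\in K_i'$ with $\nm t\le mw$.
\end{lemma}

\begin{proof}
Let $E_i=\{e\in D_i\mid\nm e\le2\}$. We first show that the lemma holds for $i$
if $E_i$ spans $K_i'$. By Lemma~\ref{lem:thin}(a), $t$ is then a sum of members
of $E_i$ whose supports are disjoint outside $C$. Every partial sum $u$
satisfies $\nm u\le\nm t\le mw$, so $t\in D_i$ if $t\neq0$. The value $0$ is
obtained by adding a conclusion to itself, which \eqref{eq:short} permits.

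We now show by induction on $i$ that $E_i$ spans $K_i'$. This is clear for
$i=0$ and for steps whose conclusion is not an $\I$-atom. Let the $i$th
conclusion be $\I(t)$. Then $t\in D_i$, and $\nm t\le mw$ by \eqref{eq:short}.
Lemma~\ref{lem:light} applies to the new run. With (T4), it shows that
$K_{i-1}'$ is thin and $\nm t_{K'_{i-1}}\le2$. Lemma~\ref{lem:thin}(b) gives a
value $t'$ with $\nm{t'}\le2$, $t\xor t'\in K_{i-1}'$, and
$\supp(t')\subseteq\supp(t)\cup C$. The space $K_i'$ is spanned by $K_{i-1}'$
and $t'$, so it suffices to show $t'\in D_i$.

This is clear if $t'=t$. Otherwise $K_{i-1}'\ne\{0\}$, so
$D_{i-1}\neq\emptyset$. The inclusion of supports gives
$\nm{t\xor t'}\le\nm t\le mw$. By the lemma for $i-1$, we have
$t\xor t'\in D_{i-1}$. Hence $t'=t\xor(t\xor t')\in D_i$.
\end{proof}

We can now complete the proof of Proposition~\ref{prop:narrow}. By
Lemma~\ref{lem:run}, \eqref{eq:short}, and Lemma~\ref{lem:fill}, every premise
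$\I(t)$ of $R_i\theta_i'$ has $t\in D_{i-1}$. Likewise, $t\in D_N$ if
$b=\I(t)$. So the new run becomes a derivation of $b$ once we insert
applications of the $\xor$-rule to values $t,t'$ with $\nm t,\nm{t'}\le mw$.
These steps have width at most $2(|C|+mw)$. The ordinary steps have width at
most $(m+1)(|C|+w)$. Both numbers are at most $2m(|C|+w)$. \qed

\section{The Reduction}\label{sec:reduction}

For a Horn theory $T$ and a number $\ell$, we construct a set $T^\ell$ of
XOR-free clauses that simulates the derivations of width at most $\ell$.
Section~\ref{sec:function} gives the construction and the main theorem,
Section~\ref{sec:example} an example, and Section~\ref{sec:proof} the proof.

\subsection{The Reduction Function}\label{sec:function}

Fix a set $A=\{a_1,\dots,a_k\}$ of free constants occurring in $T$. Any choice
is correct. The intended one consists of the constants that $T$ adds to
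non-ground terms. We represent a value by one bit for each $a_j$ and a list of
its other summands.

The signature of $T^\ell$ consists of the free symbols of $\Sigma$, new
constants $\circ$, $\bullet$, and $\nil$, a new binary list constructor
$\cons$, and a new symbol of arity $2k+1$. A term headed by the last symbol is
called a \emph{cell}. We write it as $[p_1,\dots,p_k;L]$, where each $p_j$
stands for a pair of consecutive arguments. The two bits are the pairs
$\bO=(\circ,\bullet)$ and $\bI=(\bullet,\circ)$. Thus a bit can be negated,
without knowing its value, by swapping its two components.

\begin{definition}
\emph{Codes} are defined inductively. A code is a cell $e=[p_1,\dots,p_k;L]$ in
which each $p_j$ is $\bO$ or $\bI$, and $L$ is a $\nil$-terminated list of
terms $f(e_1,\dots,e_n)$ with $f$ a free symbol of $\Sigma$ and
$e_1,\dots,e_n$ codes. Its value $\val(e)$ is the sum of the $a_j$ with
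$p_j=\bI$ and of the values $f(\val(e_1),\dots,\val(e_n))$ of the entries
of~$L$.
\end{definition}

Fix a linear order on standard values that is computable in polynomial time,
for example the lexicographic order on recursively sorted normal forms. The
\emph{canonical code} $\rep t$ of a value $t$ has $p_j=\bI$ iff
$a_j\in\supp(t)$. Its list has the entry $f(\rep{t_1},\dots,\rep{t_n})$ for
each $f(t_1,\dots,t_n)\in\supp(t)\setminus A$, in increasing order. Clearly
$\val(\rep t)=t$. We apply $\val$ and $\rep\cdot$ to atoms argument by
argument.

Addition uses new predicates $\sy X$ and $\sy M_0,\dots,\sy M_\ell$, defined by
the following \emph{auxiliary clauses}:
\begin{gather}
 \sy X(\bO,\bO,\bO),\qquad \sy X(\bO,\bI,\bI),\qquad
 \sy X(\bI,\bO,\bI),\qquad \sy X(\bI,\bI,\bO),\label{eq:X}\\
 \sy M_j(\nil,\nil,\nil)\qquad(0\le j\le\ell),\label{eq:M0}\\
 \left.\begin{aligned}
 \sy M_j(x,y,z)&\ra\sy M_{j+1}(u\cons x,\ y,\ u\cons z)\\
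 \sy M_j(x,y,z)&\ra\sy M_{j+1}(x,\ u\cons y,\ u\cons z)\\
 \sy M_j(x,y,z)&\ra\sy M_{j+1}(u\cons x,\ u\cons y,\ z)
 \end{aligned}\quad\right\}\quad(0\le j<\ell).\label{eq:M}
\end{gather}
These clauses are not recursive. For cells $e,e',e''$ with pairs
$p_j,p_j',p_j''$ and lists $L,L',L''$, we let $\Add(e,e',e'')$ stand for the
$k+1$ atoms
\[
 \sy X(p_1,p_1',p_1''),\ \dots,\ \sy X(p_k,p_k',p_k''),\ \sy M_\ell(L,L',L'').
\]

\begin{definition}\label{def:tau}
We translate each open summand and each sum of a clause into a cell, collecting
\emph{side conditions} on the way.
\begin{itemize}
\item For a variable $x$, let
  $\tau(x)=[(x_1,x_1'),\dots,(x_k,x_k');x_0]$, with $2k+1$ variables reserved
  for~$x$.
\item For an open summand $u=f(s_1,\dots,s_n)$, let
  $\tau(u)=[\bO,\dots,\bO;\,f(\tau(s_1),\dots,\tau(s_n))\cons\nil]$.
\item For a sum $s=g$ without open summands, let $\tau(s)=\rep g$.
\item For $s=g\xor u_1\xor\dots\xor u_q$ with $q\ge1$, write $g=g_A\xor g'$,
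  where $\supp(g_A)=\supp(g)\cap A$. The \emph{operands} $d_1,\dots,d_r$ of $s$
  are $\tau(u_1),\dots,\tau(u_q)$, followed by $\rep{g'}$ if $g'\ne0$. Let
  $z_1=d_1$. For $j=2,\dots,r$, let $z_j$ be a cell of fresh variables, and add
  the side conditions $\Add(z_{j-1},d_j,z_j)$. Then $\tau(s)$ is obtained from
  $z_r$ by swapping the components of the $j$th pair for each
  $a_j\in\supp(g_A)$.
\end{itemize}
The clause $\tau(R)$ is obtained from $R$ by applying $\tau$ to the arguments
of all atoms and adding all side conditions as premises. The set $T^\ell$
consists of the auxiliary clauses and the clauses $\tau(R)$ for $R\in T$,
including the $\xor$-rule.
\end{definition}

Thus $T^\ell$ has one clause for each clause of $T$, and $4\ell+5$ auxiliary
clauses. Each operand is written out once, so $T^\ell$ has $O((k+1)|T|+\ell)$
symbols. It can be computed in time polynomial in $|T|$ and $\ell$. Our main
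theorem is the following.

\begin{theorem}\label{thm:main}
Let $T$ be a Horn theory that is tame under $\omega$, let $w\ge m$, and let
$\ell=2m(|C|+w)$. Then for every $w$-narrow ground atom $b$,
\[
  T\svdash b\quad\text{if and only if}\quad T^\ell\vdash\rep b .
\]
\end{theorem}

Applying the theorem to $T\cup\{b\ra b\}$ with $w=m$ removes the condition on
$b$.

\begin{corollary}\label{cor:main}
Given a tame Horn theory $T$ and any ground atom $b$, one can compute in
polynomial time a set $T'$ of XOR-free Horn clauses with $O((|T|+|b|)^2)$
symbols such that $T\svdash b$ iff $T'\vdash\rep b$. The auxiliary predicates
of $T'$ are defined without recursion.
\end{corollary}

Theorem~\ref{thm:main} covers the whole setting of \cite[Theorem~1]{KT08}.
There, the theory and the goal are \emph{dominated} by a finite set $C_0$ of
standard ground terms: in every subterm $s\xor t$, outside the $\xor$-rule, $s$
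or $t$ is a sum of elements of $C_0$. Such a theory has profile $(1,1,1)$, so
it is tame without flat positions, and $m=2$. The value of each subterm of a
dominated goal has at most $|C_0|+1$ summands. So for $w=|C_0|+2$ all dominated
goals are $w$-narrow, and a single theory $T^\ell$ of polynomial size serves
all of them.

If a theory over the predicates of $T$ alone is wanted, as in \cite{KT08}, the
auxiliary predicates can be unfolded. The result is finite because they are not
recursive, but in general it is no longer of polynomial size.

\subsection{Example}\label{sec:example}

Let $A=\{a_1,a_2\}$, and consider the $\xor$-linear clause
$\I(h(x))\ra\I(x\xor a_2)$. The construction of \cite{KT08} makes eight
instances of it, and $2^{k+1}$ instances if there are $k$ constants. Its
translation here is the single clause
\[
 \I\big([\bO,\bO;\,h([(x_1,x_1'),(x_2,x_2');x_0])\cons\nil]\big)
 \ \ra\ \I\big([(x_1,x_1'),(x_2',x_2);x_0]\big).
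\]
It has no side conditions. The same is true of every $\xor$-linear clause that
adds only constants from $A$ to non-ground terms.

In the running example we can take $A=\emptyset$, so that a cell holds just a
list. The server's clause \eqref{eq:server} becomes
\[
 \I\big([\sy{penc}([x_0],\rep{\sy{pk}})\cons\nil]\big),\
 \I\big([\sy{penc}([y_0],\rep{\sy{pk}})\cons\nil]\big),\
 \sy M_\ell(x_0,y_0,z_0)\ \ra\ \I([z_0]).
\]
The predicate $\sy M_\ell$ does not test the order of the entries, and it need
not cancel equal ones. So codes that are not canonical may be derived as well.
They are harmless, since they have the right value.

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

The lemmas of this subsection hold for every Horn theory $T$, tame or not, and
for every $\ell$. We say that $\Add(e,e',e'')$ \emph{holds} if all its atoms
are derivable from the auxiliary clauses. The first lemma is proved in the
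appendix.

\begin{lemma}\label{lem:add}
\textup{(a)} If $\Add(e,e',e'')$ holds and two of the three cells are codes,
then so is the third, and $\val(e'')=\val(e)\xor\val(e')$.

\textup{(b)} If $|\supp(t)|+|\supp(t')|\le\ell$, then
$\Add(\rep t,\rep{t'},\rep{t\xor t'})$ holds.
\end{lemma}

We begin with soundness. The point to check is that only codes are ever
substituted for the cells $\tau(x)$. A pair with two equal components, for
instance, would be its own negation. Boundness rules this out.

\begin{lemma}\label{lem:sound}
If $T^\ell\vdash P(e_1,\dots,e_n)$ and $P$ is not auxiliary, then all $e_j$ are
codes and $T\svdash P(\val(e_1),\dots,\val(e_n))$.
\end{lemma}

\begin{proof}
We use induction on the derivation. Let the atom be obtained from $\tau(R)$ by
a ground substitution $\sigma$. Then the side conditions hold under $\sigma$.
Call a sum or open summand $s$ of $R$ \emph{good} if $\tau(s)\sigma$ is a code.
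By the induction hypothesis, the arguments of the premises of $R$ are good.

Consider a sum $s$ with operands $d_1,\dots,d_r$, as in
Definition~\ref{def:tau}. We claim:
\begin{itemize}
\item[$(*)$] If all but at most one of the cells
  $d_1\sigma,\dots,d_r\sigma,\tau(s)\sigma$ are codes, then all are, and
  $\val(\tau(s)\sigma)=g_A\xor\val(d_1\sigma)\xor\dots\xor\val(d_r\sigma)$.
\end{itemize}
The final swap is an involution that maps codes to codes and adds $g_A$ to
their values. If all $d_j\sigma$ are codes, $(*)$ therefore follows by applying
Lemma~\ref{lem:add}(a) along $z_1,\dots,z_r$. Suppose instead that the possible
exception is $d_j\sigma$. Going forward with the same lemma shows that
$z_1\sigma,\dots,z_{j-1}\sigma$ are codes. Going backward from $\tau(s)\sigma$
shows that $z_r\sigma,\dots,z_j\sigma$ are codes. Hence $d_j\sigma$ is a code,
because $d_1=z_1$ if $j=1$, and by the lemma otherwise. This proves $(*)$.

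By $(*)$ and structural induction, a sum or open summand is good if all its
variables are. We show that all variables are good, in an order witnessing that
$R$ is bound.

In case (B1), follow the sums from the argument of the premise down to
$g\xor x$. Each has a single open summand, which is good by $(*)$ if the sum
is. If $f(s_1,\dots,s_n)$ is good, then so are the $s_j$, by the definition of
codes. Hence $x$ is good. In case (B2), the sum $x\xor r$ is good, and so are
the open summands of $r$, whose variables come earlier. Hence $x$ is good by
$(*)$.

Put $x\theta=\val(\tau(x)\sigma)$. By $(*)$ and structural induction,
$\val(\tau(s)\sigma)=s\theta$ for every sum $s$ of $R$. By the induction
hypothesis, the premises of $R\theta$ are derivable from $T$ modulo XOR. Hence
so is its conclusion, which is $P(\val(e_1),\dots,\val(e_n))$.
\end{proof}

The next lemma gives completeness for derivations of bounded width.

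\begin{lemma}\label{lem:complete}
If $b$ has a derivation from $T$ modulo XOR of width at most $\ell$, then
$T^\ell\vdash\rep b$.
\end{lemma}

\begin{proof}
Let $(R,\theta)$ be a step of the derivation. Choose $\sigma$ such that
$\tau(x)\sigma=\rep{x\theta}$ for each variable $x$ of $R$. For each sum
$g\xor u_1\xor\dots\xor u_q$ and each of its fresh cells $z_j$, let $z_j\sigma$
be the canonical code of the sum of the first $j$ members of the sequence
$u_1\theta,\dots,u_q\theta,g'$.

We show by structural induction that $\tau(s)\sigma=\rep{s\theta}$ for all sums
and open summands $s$, and that the side conditions hold. Variables and ground
sums are immediate. The value of an open summand $f(s_1,\dots,s_n)$ is
standard, and it is not in $A$ because $n\ge1$. So its canonical code has the
form prescribed by $\tau$. For a sum with open summands, each side condition
becomes $\Add(\rep t,\rep{t'},\rep{t\xor t'})$, where $t$ is a partial sum and
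$t'$ is the next member. The number $|\supp(t)|+|\supp(t')|$ is at most the
width of the sum, so the condition holds by Lemma~\ref{lem:add}(b). The final
swap turns $\rep{s\theta\xor g_A}$ into $\rep{s\theta}$.

So $\tau(R)$ derives the canonical code of the conclusion of $R\theta$ from the
canonical codes of its premises. The lemma follows by induction on the
derivation.
\end{proof}

Theorem~\ref{thm:main} now follows. If $T^\ell\vdash\rep b$, then $T\svdash b$
by Lemma~\ref{lem:sound}. The converse is given by
Proposition~\ref{prop:narrow} and Lemma~\ref{lem:complete}. \qed

\section{Lower Bounds}\label{sec:lower}

We show that the profile $(1,2,2)$ cannot be enlarged, and we explain why the
translated $\xor$-rule has side conditions.

\subsection*{The Width of Derivations}

\begin{theorem}\label{thm:limit}
For $\alpha,\beta,\gamma\ge1$, the following are equivalent.
\begin{itemize}
\item[\textup{(i)}] $\alpha=1$, $\beta\le2$, and $\gamma\le2$.
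\item[\textup{(ii)}] Whenever $T$ has profile $(\alpha,\beta,\gamma)$ and
  $T\svdash b$, there is a derivation of $b$ of width $O(|T|+|b|)$.
\item[\textup{(iii)}] The same holds with some total computable function of $T$
  and $b$ as the bound on the width.
\end{itemize}
\end{theorem}

\begin{proof}
For (i)$\Rightarrow$(ii), apply Lemma~\ref{lem:class} and
Proposition~\ref{prop:narrow} to $T\cup\{b\ra b\}$ with $w=m=2$. The
implication (ii)$\Rightarrow$(iii) is trivial. It remains to refute (iii) for
the profiles $(2,1,1)$, $(1,3,1)$, and $(1,1,3)$.

We represent a number $n$ by the term $\sy s^n(\sy z)$. Given a deterministic
Turing machine, the usual simulation, with a step counter added, yields
range-restricted XOR-free clauses that do not mention $\I$ and have the
following property. If the machine halts on the empty input after $n$ steps,
then $\sy N(n)$ is the only derivable atom with predicate $\sy N$. We may
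assume $n\ge2$. For each of the three profiles, we add the $\xor$-rule and some
fixed clauses, and we fix a goal. If the machine halts after $n$ steps, the
goal will be derivable, but only with width at least $n/4$. A bound as in (iii)
would then decide the halting problem.

\medskip\noindent\emph{Profile $(2,1,1)$.} Add the clauses
\[
 \sy N(y)\ra\sy P(y,0),\qquad
 \sy P(\sy s(y),x)\ra\sy P(y,x\xor h(y)),\qquad
 \sy P(\sy z,x)\ra\sy{Goal}.
\]
The last clause can be applied, but only with $x$ the sum of the $n$ values
$h(\sy s^j(\sy z))$, $0\le j<n$.

\medskip\noindent\emph{Profile $(1,3,1)$.} Add also the fact $\I(0)$, and
replace the middle clause by
\[
 \sy P(\sy s(y),x),\ \I(x'\xor x\xor h(y))\ra\sy P(y,x').
\]
This clause is bound. The only derivable $\I$-atom is $\I(0)$, so the same
argument applies.

\medskip\noindent\emph{Profile $(1,1,3)$.} The clauses
$\sy N(\sy s(x))\ra\sy L(x)$ and $\sy L(\sy s(x))\ra\sy L(x)$ derive $\sy L(i)$
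exactly for $0\le i<n$. Add them together with
\begin{gather*}
 \sy L(x),\sy L(y)\ra\I(\sy r(x,y)\xor\sy r(x,\sy s(y))\xor\sy e(x,y)),\\
 \sy L(x),\sy L(y)\ra\I(\sy c(x,y)\xor\sy c(\sy s(x),y)\xor\sy e(x,y)),\\
 \sy L(\sy s(x))\ra\I(\sy r(\sy s(x),\sy z)),\qquad
 \sy L(x),\sy N(y)\ra\I(\sy r(x,y)),\\
 \sy L(y)\ra\I(\sy c(\sy z,y)),\qquad
 \sy N(x),\sy L(y)\ra\I(\sy c(x,y)).
\end{gather*}
The goal is $\I(t_0)$ with $t_0=\sy r(\sy z,\sy z)$. Call the values output by
these six clauses \emph{generators}. Let $P_{ij}$ and $Q_{ij}$, for
$0\le i,j<n$, be the generators output by the first and the second clause for
$x=i$ and $y=j$.

The value $t_0$ is a summand of $P_{00}$ only. Every other summand of a
generator belongs to exactly two generators, and we regard it as an edge
between them. In this graph, each \emph{row} $\{P_{ij}\mid j<n\}$ and each
\emph{column} $\{Q_{ij}\mid i<n\}$ is a path, and $P_{ij}$ is adjacent to
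$Q_{ij}$. The remaining generators are attached to ends of rows and columns. So
the graph is connected.

The support of the sum of a set $U$ of generators consists of the edges leaving
$U$, together with $t_0$ if $P_{00}\in U$. Hence the generators are linearly
independent, and the sum of all of them is $t_0$. In particular, the goal is
derivable. For each derivable $\I(t)$, let $U(t)$ be the unique set of
generators with sum $t$, and let $\mu(t)$ count the $P_{ij}$ and $Q_{ij}$ in
$U(t)$. Then $\mu(t\xor t')\le\mu(t)+\mu(t')$, generators have $\mu\le1$, and
$\mu(t_0)=2n^2$.

In a derivation of the goal, take the first conclusion $\I(t)$ with
$\mu(t)>n^2/2$. It is obtained by the $\xor$-rule, so $\mu(t)\le n^2$. The
width of this step is at least $|\supp(t)|$. Suppose that $|\supp(t)|<n/4$.

Call a row or column \emph{full} if it is contained in $U(t)$, \emph{empty} if
it is disjoint from $U(t)$, and \emph{mixed} otherwise. Each mixed row or
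column contains an edge leaving $U(t)$, so there are fewer than $n/4$ of them
in total. Suppose that some row is full. It has an edge to every empty column,
so fewer than $n/4$ columns are empty, and more than $n/2$ are full. An empty
row would have edges to all these full columns, so no row is empty. Thus more
than $3n/4$ rows are full, and $\mu(t)>5n^2/4$, a contradiction. By symmetry,
no column is full either. But then only mixed rows and columns contribute to
$\mu(t)$, so $\mu(t)<n^2/4$, again a contradiction.
\end{proof}

Theorem~\ref{thm:limit} limits the reductions that work by bounding the number
of summands, as ours and that of \cite{KT08} do. It does not exclude a bound
for particular theories outside the profile $(1,2,2)$, and the tame theories
include such cases.

\subsection*{The Number of Clauses}

In \cite{KT08}, the $\xor$-rule is simulated by clauses with two premises and
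no side conditions. No choice of encoding makes such a simulation polynomial.

\begin{proposition}\label{prop:table}
Let $H$ be the span of $k$ free constants, and let $\eta$ map $H$ to ground
terms over any signature. Let $S$ be a set of clauses of the form
$\I(s),\I(t)\ra\I(u)$. Suppose that for all $c,c',c''\in H$, the clause
$\I(\eta(c)),\I(\eta(c'))\ra\I(\eta(c''))$ is a syntactic instance of a member
of $S$ iff $c''=c\xor c'$. Then $S$ has at least $2^{k/2}$ members.
\end{proposition}

\begin{proof}
Let $n=2^k$, and fix a clause $\I(s),\I(t)\ra\I(u)$ in $S$. Say that it
\emph{covers} $(c,c')$ if some substitution $\sigma$ maps $s,t,u$ to
$\eta(c),\eta(c'),\eta(c\xor c')$. The restriction $\zeta$ of $\sigma$ to the
common variables of $s$ and $t$ is determined by $c$, and also by $c'$. Group
the covered pairs into blocks according to $\zeta$, and let $X_\zeta$ and
$Y_\zeta$ be the two projections of a block. The sets $X_\zeta$ are pairwise
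disjoint, and so are the sets $Y_\zeta$.

Let $(c,c')$ and $(d,d')$ lie in one block, with substitutions $\sigma$ and
$\sigma'$, and suppose $c\xor c'=d\xor d'$. Then $u\sigma=u\sigma'$, so
$\sigma$ and $\sigma'$ agree on the variables of $u$. The substitution that
follows $\sigma'$ on the variables of $t$ and $\sigma$ elsewhere therefore maps
$s,t,u$ to $\eta(c),\eta(d'),\eta(c\xor c')$. By assumption $d'=c'$, and hence
$d=c$.

So the pairs in a block have distinct sums, and their number is at most
\[
 \min(n,|X_\zeta||Y_\zeta|)\le\sqrt{n|X_\zeta||Y_\zeta|}
 \le\sqrt n\,(|X_\zeta|+|Y_\zeta|)/2 .
\]
Summing over $\zeta$, one clause covers at most $n^{3/2}$ pairs. All $n^2$
pairs must be covered, so $S$ has at least $\sqrt n$ members.
\end{proof}

\appendix

\section{Proofs for Section \ref{sec:narrow}}

\subsection*{Proof of Lemma \ref{lem:class}.}

Let $T$ have profile $(1,2,2)$, and give all positions weight $1$. Go through
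the variables of an ordinary clause in an order witnessing that it is bound. In
case (B1), $\omega(x)\le1$ by (W1). In case (B2), $r$ has at most one open
summand, which is an earlier variable or not a variable. So
$\omega(x)\le\omega(r)\le1$ by (W2). Thus all open summands have weight at most
$1$, which gives (T1) and (T4). Condition (T2) holds because no position is
flat, and (T3) holds because inner sums have at most one open summand.

To decide tameness, start with weight $0$ at all positions. As long as (T1)
fails at a position $p$, or (T2) fails with $p$ as the flat position, raise
$\omega(p)$ to the next weight and recompute the weights of the variables. Each
position is raised at most three times, and in each recomputation each variable
is lowered at most three times. So this takes polynomial time.

Let $\omega^*$ be any weighting that satisfies (T1) and (T2). We claim that
$\omega\le\omega^*$ throughout. If (T1) fails for $s$ at $p$, then
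$\omega^*(p)\ge\omega^*(s)\ge\omega(s)>\omega(p)$ by monotonicity. If (T2)
fails, then the non-flat position involved is non-flat under $\omega^*$ too, so
$\omega^*(p)>0$. In both cases raising $\omega(p)$ preserves the claim.

So the final $\omega$ is the least weighting that satisfies (T1) and (T2).
Conditions (T3) and (T4) are preserved when weights are lowered. Hence $T$ is
tame iff the final $\omega$ satisfies them. \qed

\subsection*{Proof of Lemma \ref{lem:thin}.}

(a) Write the given element as a sum of as few members of $E$ as possible. If
two of them, $e$ and $e'$, shared a summand outside $C$, then
$\nm{e\xor e'}\le2$. They could then be replaced by the single member
$e\xor e'$.

(b) Call a standard value \emph{foreign} if it is not in $\supp(t)\cup C$.
Among the values $t'$ with $t\xor t'\in K$ and $\nm{t'}=\nm t_K$, take one with
the fewest foreign summands. Suppose it has a foreign summand $a$. Then
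$a\in\supp(t\xor t')$. Apply (a) to $t\xor t'$ and
$E=\{e\in K\mid\nm e\le2\}$. This gives $e\in E$ with
\[
 a\in\supp(e)\setminus C\subseteq\supp(t\xor t').
\]
Adding $e$ to $t'$ removes $a$. Outside $C$ it affects at most one other
standard value $a'$. Either $a'\in\supp(t')$, and $a'$ is removed as well, or
$a'\in\supp(t)$, and $a'$ is not foreign. So $\nm{t'\xor e}\le\nm{t'}$, and
$t'\xor e$ has fewer foreign summands than $t'$. This contradicts the choice of
$t'$. \qed

\section{Proofs for Section \ref{sec:reduction}}

\subsection*{Proof of Lemma \ref{lem:add}.}

(a) By \eqref{eq:X}, all pairs of the three cells are bits, and for each $j$ an
even number of $p_j,p_j',p_j''$ equal $\bI$. By induction on $j$, if
$\sy M_j(L,L',L'')$ is derivable, then $L,L',L''$ are $\nil$-terminated lists,
and their entries can be partitioned into pairs of identical terms taken from
two different lists. So every entry of the third cell is an entry of one of the
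two codes, and the third cell is a code. In
$\val(e)\xor\val(e')\xor\val(e'')$ all contributions cancel in pairs.

(b) The $\sy X$-atoms are among the facts \eqref{eq:X}. For the lists, let $L$
and $L'$ be the sorted lists representing two finite sets of standard values,
and let $L''$ represent their symmetric difference. We show by induction on
$j\le\ell$ that $\sy M_j(L,L',L'')$ is derivable if $L$ and $L'$ have at most
$j$ entries in total.

If both lists are empty, use \eqref{eq:M0}. Otherwise consider the least value
in the union of the two sets. If it lies in only one of them, then its entry is
the head of that list and of $L''$, and we use the first or second clause of
\eqref{eq:M}. If it lies in both, then its entry is the head of $L$ and of $L'$
and does not occur in $L''$, and we use the third clause. In each case the
premise is derivable by the induction hypothesis. \qed

\end{document}
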